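# Factorizable Expectile Regression Beyond the Range of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A factor model for the expectiles of $m$ responses, each observed $n$ times, is studied at levels whose return period is $R$ times the sample length. For large $R$, almost no response need show a tail event, and no loading can be estimated. It is shown that the factors can still be estimated, without an extreme value model. Under a one-sided bound on the tail mass, and with $m$ polynomial in $n$, the minimax rate is $\min\{1,\log(R\log m)/\log m\}$ for every $R\ge1$. Consistent estimation is therefore possible exactly up to return periods $nm^{o(1)}$, and strong factors can be counted up to return periods $nm^{c}$. For bounded responses with no tail condition, a single factor is still estimated at this rate. In that setting, however, no number of responses can distinguish one factor from two once $R$ exceeds a constant.

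**Keywords:** expectile regression, factor analysis, extrapolation, minimax rate, polynomial approximation

## 1 Introduction

The events that matter in risk management and climatology are often rarer than one per record. Many parallel records are usually available, and their tails may be driven by a few common factors. It is natural to ask whether a wide panel can make up for a short one. How far into the tail can such factors be learned?

Chao et al. (2018) introduce the factorizable expectile model and estimate it with a nuclear norm penalty. Their squared error bound at level $\tau$ contains the factor $n^{-1}\{\tau/(1-\tau)\}^2$. Related models exist for quantiles (Chao et al., 2021; Chen et al., 2021) and expected shortfall (Hou et al., 2026). These methods fit the loadings of every response, so every response must contain many tail events. Methods that leave the range of the data extrapolate from intermediate levels by regular variation (Daouia et al., 2018; Girard et al., 2021; Daouia et al., 2021). We know of no result on tail factors beyond the range of the data that avoids such a model.

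In this paper every observation has its own unknown law. The expectile of the pooled responses then need not lie in the factor space. We instead estimate the population expectile criterion with the loadings already minimized out, without estimating any loading. Let $R$ be the ratio of the return period to $n$. Theorem 2.1 recovers the factors, their strengths and their number with error $\log(R\log m)/\log m$. It allows approximately sparse factors, and fully latent factors when $m\ge n^{1+c}$. Theorem 3.1 shows that the rate is optimal. At $R=\exp(\sqrt{\log m})$, for example, the factors are consistently estimated. At $R=m^{0.01}$ they are not, although the panel may hold $m^{0.99}$ tail events.

These results assume an upper bound on the mass above a threshold. Removing it produces a dichotomy. One factor can still be estimated at the same rate (Theorem 4.1). A second factor cannot be detected with any number of responses (Theorem 4.2).

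Unbiased estimation of polynomials and moment-matching lower bounds are standard in functional estimation (Lepski et al., 1999; Cai and Low, 2011). Related ideas predict unseen species, with a logarithmic extrapolation ratio (Orlitsky et al., 2016). The closest results concern populations of binomial parameters (Tian et al., 2017; Lee and Kennedy, 2026) and average effects in parametric panels (Beyhum et al., 2026). There each unit has a parametric likelihood, whereas here it has only a non-smooth moment equation. We handle this equation with the change of variables behind the Kac–Rice formula, which Skovgaard (1990) used for the density of M-estimators. The test behind Theorem 4.1 chains together sign restrictions on pairs of observations. Pairwise restrictions are familiar from short quantile panels (Rosen, 2012).

Section 2 gives the model, the estimator and its oracle inequality. Section 3 contains the lower bounds, Section 4 removes the tail condition, and Section 5 concludes. The appendices contain the proofs.

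## 2 Method

### 2.1 Model

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For a signed measure, $\|\nu\|$ is the total mass of $|\nu|$. The unit mass at $y$ is $\delta_y$. Fix $A\ge2$ and an integer $r\ge1$. Positive constants $C,c$ depend only on $A$ and $r$ and may change from line to line. Throughout, $n$ and $m$ exceed such a constant.

We observe $Y_{ij}$ for $i\le n$ and $j\le m$. Take $\tau\in[1/2,1)$; lower tails follow by a change of sign. Put

$$\epsilon=\frac{1-\tau}{\tau},\qquad V(u)=u_+-\epsilon u_-=\epsilon u+(1-\epsilon)u_+ .$$

The function $V$ is proportional to the derivative of the loss $\rho_\tau(u)=|\tau-\mathbf 1\{u<0\}|u^2$ of Newey and Powell (1987). The $\tau$-expectile $\theta_{ij}$ solves

$$\mathsf E\,V(Y_{ij}-\theta_{ij})=0. \tag{2.1}$$

The slope of $t\mapsto\mathsf E\,V(Y_{ij}-t)$ lies in $[-1,-\epsilon]$. We call $1/\epsilon$ the return period, and define

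$$R=\frac1{n\epsilon},\qquad \omega=\min\Big\{1,\ \frac{\log\{(R\vee1)\log m\}}{\log m}\Big\}. \tag{2.2}$$

As in Chao et al. (2018), $\mathbf\Theta=(\theta_{ij})=\mathbf X\mathbf\Gamma$. Here $\mathbf X$ is a fixed $n\times p$ design of rank $p$. The choice $\mathbf X=\mathbf I_n$ gives latent factors. Our target is

$$\mathbf M=\mathbf\Theta\mathbf\Theta^\top/(nm).$$

Its eigenvectors are the factors, its eigenvalues are their strengths, and its rank is their number. If $\mathbf X^\top\mathbf X=n\mathbf I_p$, these are, up to scaling, the factors given by the singular value decomposition of $\mathbf\Gamma$.

Let $\mathcal F$ be the set of $n\times r$ matrices $\mathbf F$ with columns in ${\rm col}(\mathbf X)$, with $\mathbf F^\top\mathbf F=n\mathbf I_r$, and with rows satisfying $\|F_i\|\le A$. We take $\mathcal F$ to be nonempty and put

$$\Delta_r=(nm)^{-1/2}\min_{\mathbf F\in\mathcal F,\ \mathbf\Psi\in\mathbb R^{r\times m}}\|\mathbf\Theta-\mathbf F\mathbf\Psi\|_{\rm F}.$$

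The factors are *exactly sparse* if $\Delta_r=0$. In that case $r$ is only an upper bound on their number. The assumptions are as follows.

**(A1)** $n^{1/A}\le m\le n^A$ and $p\le m^{1-1/A}$.

**(A2)** The $Y_{ij}$ are independent, and $1\le\theta_{ij}\le A$.

**(A3)** $\mathsf E\,Y_{ij}^2\le A$ and $\mathsf E[Y_{ij}^2\mathbf 1\{Y_{ij}>1\}]\le A\epsilon$.

**Remark 2.1 (The tail condition).** The unit of measurement is a given threshold that lies below the expectiles and has the same order. For example, suppose $Z_{ij}\ge0$ and $t^a\,{\rm P}(Z_{ij}>t)$ stays between two positive constants for $t\ge1$, with $a>2$. Then $Y_{ij}=C\epsilon^{1/a}Z_{ij}$ satisfies the bounds in (A2) and (A3) for a suitable $A$. The function $t^a\,{\rm P}(Z_{ij}>t)$ may oscillate and may depend on $(i,j)$.

Under (A3), a response ever crosses the threshold with probability at most $A/R$. Its loading cannot be estimated when $R\ge1$. Indeed, the laws on $\{0,4\}$ with expectiles 1 and 2 both produce $n$ zeros with probability bounded away from zero.

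### 2.2 Algorithm

Define

$$z(y,t)=y-t+(\epsilon^{-1}-1)\{y-(t\vee1)\}_+,\qquad w(y,t)=1+(\epsilon^{-1}-1)\mathbf 1\{1<t<y\},$$

and $\ell(y,t)=-\int_0^tz(y,u)\,du$. For $t\ge1$ we have $z(y,t)=V(y-t)/\epsilon$. Thus $\ell$ is the rescaled expectile loss, continued quadratically below the threshold.

For $\mathbf F\in\mathcal F$, $\beta\in\mathbb R^r$ and $t_i=F_i^\top\beta$, set

$$\xi_{ij}=\big(\ell(Y_{ij},t_i),\ F_i\,z(Y_{ij},t_i),\ F_iF_i^\top w(Y_{ij},t_i)\big),\qquad (L_j,g_j,H_j)=\frac1n\sum_{i=1}^n\mathsf E\,\xi_{ij}. \tag{2.3}$$

These are the population risk of response $j$, its negative gradient in $\beta$, and its Hessian. We want to minimize $m^{-1}\sum_j\min_\beta L_j$ over $\mathbf F$. To estimate the inner minimum, we replace it by the integral of a polynomial in $(L_j,g_j,H_j)$.

Let $\mathcal B\subset\mathbb R^r$ be the centered ball of radius $(1+A)^2$, and let $b=2(1+A)^3$. For odd $K$, let $T_K$ be the Chebyshev polynomial. Define the Jackson-type kernel $\kappa(x)=c_K\{T_K(x/b)/x\}^4$, normalized so that $\int_{-b}^b\kappa=1$. Put

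$$Q_0(L,g,H)=\det(H)\prod_{a=1}^r\kappa(g_a),\qquad Q_1(L,g,H)=L\,Q_0(L,g,H).$$

For a polynomial $Q$, obtain $\widehat Q(\mathbf F,\beta)$ by replacing each monomial $x^{(a_1)}\cdots x^{(a_d)}$ with $m^{-1}\sum_jU_j$, where

$$U_j=\frac{(n-d)!}{n!}\sum_{i_1,\dots,i_d\ \rm distinct}\xi_{i_1j}^{(a_1)}\cdots\xi_{i_dj}^{(a_d)}. \tag{2.4}$$

**Algorithm 1: Expectile factors without loadings.**

*Input:* $(Y_{ij})$, $\mathbf X$, $\tau$, $r$, $K$.

1. Define $\widehat{\mathcal R}(\mathbf F)=\int_{\mathcal B}\widehat Q_1(\mathbf F,\beta)\,d\beta$.
2. Choose $\widehat{\mathbf F}\in\mathcal F$ that minimizes $\widehat{\mathcal R}$ to within $1/m$.
3. Compute $\widehat{\mathbf S}=\int_{\mathcal B}\beta\beta^\top\widehat Q_0(\widehat{\mathbf F},\beta)\,d\beta$.

*Output:* $\widehat{\mathbf M}=\widehat{\mathbf F}\widehat{\mathbf S}\widehat{\mathbf F}^\top/n$.

**Remark 2.2 (Computation).** If $p$ is fixed and $r=p$, any element of $\mathcal F$ can serve as $\widehat{\mathbf F}$, and only Step 3 is needed. For growing $p$, Step 2 is a non-convex problem, and we claim no efficient implementation.

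### 2.3 Oracle Inequalities

**Theorem 2.1 (Approximately sparse factors).** *Assume (A1)–(A3). Let $K$ be the largest positive odd integer not exceeding $c_0/\omega$, where $c_0$ is a sufficiently small constant. If there is none, set $\widehat{\mathbf M}=0$. With probability at least $1-Cm^{-c}$,*

$$\|\widehat{\mathbf M}-\mathbf M\|\le C_0(\omega+\Delta_r).$$

The proof is in Appendix A. The constants do not depend on $\tau$. Weyl's inequality and the Davis–Kahan theorem give the following consequence.

**Corollary 2.1 (Exactly sparse factors).** *Suppose also that $\Delta_r=0$. With the same probability:*

*(i) The number of eigenvalues of $\widehat{\mathbf M}$ above $C_0\omega$ equals the number of factors, provided every nonzero eigenvalue of $\mathbf M$ exceeds $2C_0\omega$.*

*(ii) If an eigenvalue of $\mathbf M$ is at distance $\gamma$ from the others, the sine of the angle between its factor and the estimated factor is at most $2C_0\omega/\gamma$.*

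In particular, factors whose strengths are bounded below are counted correctly for all $R\le m^c$, where $c$ depends on that bound.

## 3 Lower Bounds

We need the design to contain an intercept and one more direction. A linear trend suffices, so cubic spline designs are covered.

**(A4)** ${\rm col}(\mathbf X)$ contains $\mathbf 1$ and a vector $s$ with $\sum_is_i=0$, $\max_i|s_i|\le1$ and $\|s\|^2\ge n/4$. The constant $A$ exceeds a sufficiently large absolute constant.

**Theorem 3.1 (Optimality).** *Assume (A4) and $R\ge1$. In each of the following cases, every estimator has the stated error with probability at least $1/3$, under some model that satisfies (A2), (A3) and $0\le Y_{ij}\le A$.*

*(i) There are two factors, $\Delta_2=0$, and both strengths and their difference are at least $c$. The error for $\mathbf M$ is at least $c\omega$. The same holds for the direction of the leading factor.*

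*(ii) There is one factor. The error for its direction is at least $c\omega^2$.*

The proof is in Appendix B. Together with Theorem 2.1, part (i) shows that $\omega$ is the minimax rate.

**Corollary 3.1 (The reachable return period).** *Assume (A1)–(A4), let $r\in\{1,2\}$, and let $m\to\infty$. Consider the exactly sparse models whose leading eigengap is at least a small constant. The leading factor has a uniformly consistent estimator if and only if*

$$\log(R\vee1)=o(\log m).$$

*The condition is sufficient for every fixed $r$.*

## 4 Factors without a Tail Condition

We now replace (A3) by boundedness alone.

**(A3′)** $0\le Y_{ij}\le A+1$.

A law may now put most of its mass just below its expectile. No threshold separates ordinary observations from tail events.

**Theorem 4.1 (One factor).** *Assume (A1), (A2), (A3′) and ${\rm rank}(\mathbf\Theta)=1$, with factor $f$.*

*(i) There is an estimator with $\sin\angle(\widehat f,f)\le C\omega$ with probability at least $1-C/m$.*

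*(ii) If (A4) holds and $R\ge(\log m)^2$, every estimator has error at least $c\omega$ with probability at least $1/3$ under some such model.*

The proof is in Appendix C. The next theorem shows that the result has no analogue for two factors. Call a product law on $[0,4]^n$ *flat* if its $n$ expectiles share one value in $[2,4]$. Responses with flat laws follow a one-factor model with factor $\mathbf 1$.

**Theorem 4.2 (Two factors).** *There is an absolute constant $R_0$ such that the following holds for $R\ge R_0$.*

*(i) For every finitely supported law $P$ on $[0,2]^n$, there are mixtures $N,N'$ of flat laws and a number $0\le\eta\le CR^{-1/2}$ such that*

$$(1-\eta)P+\eta N=N'. \tag{4.1}$$

*(ii) Assume (A4). For every $m$ there are two priors on models satisfying (A2) and (A3′) that give the data the same distribution. Under the first there is one factor. Under the second, with probability at least $1-2e^{-cm}$, there are two factors of strength at least $c$.*

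*(iii) If $s$ and $s'$ both satisfy (A4), the same holds for two priors with factor spaces ${\rm span}(\mathbf 1,s)$ and ${\rm span}(\mathbf 1,s')$.*

The proof is in Appendix D. Identity (4.1) is exact, so (A1) is not needed. A small fraction of flat responses can hide the tail structure of all the others.

**Remark 4.1 (Within the range of the data).** Suppose (A2), (A3′), $\Delta_r=0$ and $m\ge n$. Let $\widehat{\mathbf\Theta}$ minimize the empirical expectile loss over products $\mathbf F\mathbf\Psi$, where $\mathbf F\in\mathcal F$ and the columns of $\mathbf\Psi$ have norm at most $A$. Put $E_{ij}=V(Y_{ij}-\theta_{ij})$. Strong convexity of $\rho_\tau$ gives

$$\epsilon\|\widehat{\mathbf\Theta}-\mathbf\Theta\|_{\rm F}^2\le2\sum_{i,j}E_{ij}(\widehat\theta_{ij}-\theta_{ij})\le C\max_{u\in\{\pm1\}^n,\,v\in\{\pm1\}^m}\sum_{i,j}u_iE_{ij}v_j .$$

The $E_{ij}$ are centered and bounded, with variance at most $C\epsilon$. Bernstein's inequality and a union bound give $\|\widehat{\mathbf\Theta}-\mathbf\Theta\|_{\rm F}^2/(nm)\le C(\sqrt R+R)$ with high probability. So under (A3′), several factors can be learned if $R\to0$, and cannot if $R\ge R_0$.

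## 5 Conclusions

Under an upper bound on the tail mass, $m$ responses extend the return period at which expectile factors can be learned from $n$ to $nm^{o(1)}$, and no further. Without that bound, the extension survives for one factor and disappears for two.

The optimal rate is logarithmic, so these results describe what is possible in principle and promise little accuracy at moderate $m$. Under (A3), the rate for the direction of a single factor is only located between $\omega^2$ and $\omega$. The lower bounds in Section 4 use laws that vary freely with $i$, and may change if the rows are identically distributed. An efficient algorithm for growing $p$ also remains open.

## APPENDIX A: Proof for Theorem 2.1

By (A3), $1\le\mathsf E\,w(Y_{ij},t)\le1+A$ for all $t$. Since $\theta_{ij}\ge1$, we have $\mathsf E\,z(Y_{ij},\theta_{ij})=0$. Hence

$$\tfrac12(t-\theta_{ij})^2\le\mathsf E\,\ell(Y_{ij},t)-\mathsf E\,\ell(Y_{ij},\theta_{ij})\le\tfrac{1+A}2(t-\theta_{ij})^2. \tag{A.1}$$

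Also $g_j=-\nabla L_j$ is Lipschitz, its Jacobian is $-H_j$ almost everywhere, and $\mathbf I_r\preceq H_j\preceq(1+A)\mathbf I_r$. So $g_j$ is a bijection of $\mathbb R^r$ with

$$\|\beta-\beta'\|\le\|g_j(\beta)-g_j(\beta')\|\le(1+A)\|\beta-\beta'\|. \tag{A.2}$$

Let $\beta_j=\beta_j(\mathbf F)$ minimize $L_j$. Then $\|\beta_j\|\le\|g_j(0)\|\le A(1+A)$. By (A.2), $g_j(\mathcal B)$ contains the unit ball and lies in $[-b,b]^r$.

**Lemma A.1.** *For every $\mathbf F\in\mathcal F$ and every $j$,*

$$\Big|\int_{\mathcal B}Q_1(L_j,g_j,H_j)\,d\beta-L_j(\beta_j)\Big|\le\frac C{K^2},\qquad \Big\|\int_{\mathcal B}\beta\beta^\top Q_0(L_j,g_j,H_j)\,d\beta-\beta_j\beta_j^\top\Big\|\le\frac CK .$$

*Proof.* For odd $K$, $|T_K(\sin\phi)|=|\sin K\phi|$. So $|T_K(x)/x|\le\min(CK,1/|x|)$ on $[-1,1]$, and $|T_K(x)/x|\ge cK$ for $|x|\le1/(2K)$. Therefore $c_K\le CK^{-3}$ and $\int_{-b}^bx^2\kappa\le CK^{-2}$.

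Let $Z$ have density $\prod_a\kappa(x_a)$ on $[-b,b]^r$. The change of variables $x=g_j(\beta)$ gives, for continuous $\varphi$,

$$\int_{\mathcal B}\varphi(\beta)\,Q_0(L_j,g_j,H_j)\,d\beta=\mathsf E\big[\varphi\{g_j^{-1}(Z)\}\mathbf 1\{Z\in g_j(\mathcal B)\}\big].$$

The indicator vanishes with probability at most $\mathsf E\|Z\|^2\le CK^{-2}$. Moreover $\|g_j^{-1}(Z)-\beta_j\|\le\|Z\|$ and $0\le L_j\{g_j^{-1}(Z)\}-L_j(\beta_j)\le C\|Z\|^2$. Take $\varphi=L_j$ and $\varphi=\beta\beta^\top$, both of which are bounded by $C$ on $\mathcal B$. □

**Lemma A.2.** *For $Q\in\{Q_0,Q_1\}$ put $\overline Q=m^{-1}\sum_jQ(L_j,g_j,H_j)$. If $\deg Q\le n$, then for each $\beta\in\mathcal B$,*

$$\mathsf E\sup_{\mathbf F\in\mathcal F}|\widehat Q-\overline Q|\le\frac{C^K}n+\{C(1+KR)\}^{CK}\sqrt{\frac{p\log(nm)}m}.$$

*Proof.* The degree of $Q$ is at most $CK$, and the absolute values of its coefficients sum to at most $C^K$. So it suffices to treat one monomial of degree $d\le CK$.

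Each coordinate of $\xi_{ij}$ is bounded by $Ce_{ij}$, where

$$e_{ij}=1+|Y_{ij}|+\epsilon^{-1}Y_{ij}\mathbf 1\{Y_{ij}>1\},\qquad \mathsf E\,e_{ij}\le C,\qquad \mathsf E\,e_{ij}^2\le C/\epsilon .$$

*Bias.* The monomial evaluated at $(L_j,g_j,H_j)$ is an average of products of means over all index tuples. The mean $\mathsf E\,U_j$ is the same average over distinct tuples. They differ by at most $C^dd^2/n$.

*Envelope.* Let $\overline U_j$ be (2.4) with $e_{ij}$ in every position, so that $|U_j|\le C^d\overline U_j$. It is an average of products of $d$ sample means over disjoint blocks of size $\lfloor n/d\rfloor$. Each block mean has second moment at most $C(1+dR)$. Independence and Jensen's inequality give $\mathsf E\,\overline U_j^2\le\{C(1+dR)\}^d$.

*Covering.* Fix the data. The vector $t=\mathbf F\beta$ lies in a $p$-dimensional space. The array $\mathbf 1\{1<t_i<Y_{ij}\}$ is determined by the signs of $n(m+1)$ affine functions of $t$, so it takes at most $(Cnm)^p$ values. By a volume bound, $\mathcal F$ splits into $(Cm)^{pr}$ sets of entrywise diameter at most $1/m$. On each cell of the common refinement, $\xi_{ij}$ varies by at most $Ce_{ij}/m$. Hence $U_j$ varies by at most $dC^d\overline U_j/m$.

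The columns are independent. Symmetrization over $j$ and the maximal inequality for finitely many Rademacher sums now give

$$\mathsf E\sup_{\mathbf F}\Big|\frac1m\sum_j(U_j-\mathsf E\,U_j)\Big|\le C^d\{C(1+dR)\}^{d/2}\sqrt{\frac{p\log(nm)}m}.\qquad\square$$

*Proof for Theorem 2.1.* If $\omega>c_0$, the claim follows from $\|\mathbf M\|\le A^2$. Otherwise $K\asymp1/\omega$, $K\le c_0\log m$, and $K\log\{C(1+KR)\}\le Cc_0\log m$. For small $c_0$, (A1) makes the bound in Lemma A.2 at most $Cm^{-c}$. By Fubini's theorem and Markov's inequality, with probability at least $1-Cm^{-c}$,

$$\sup_{\mathbf F}\int_{\mathcal B}|\widehat Q_a-\overline Q_a|\,d\beta\le K^{-2},\qquad a=0,1.$$

Work on this event, and put $\mathcal R(\mathbf F)=m^{-1}\sum_jL_j(\beta_j)$. Lemma A.1 gives $\sup_{\mathbf F}|\widehat{\mathcal R}-\mathcal R|\le CK^{-2}$. Thus $\mathcal R(\widehat{\mathbf F})\le\inf\mathcal R+CK^{-2}$. Let $\mathbf B$ have columns $\beta_j(\widehat{\mathbf F})$. The two sides of (A.1) yield

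$$(nm)^{-1}\|\widehat{\mathbf F}\mathbf B-\mathbf\Theta\|_{\rm F}^2\le(1+A)\Delta_r^2+CK^{-2}.$$

Both matrices have Frobenius norm at most $C\sqrt{nm}$, so

$$\|\widehat{\mathbf F}\mathbf B\mathbf B^\top\widehat{\mathbf F}^\top/(nm)-\mathbf M\|\le C(\Delta_r+K^{-1}).$$

Finally, Lemma A.1 gives $\|\widehat{\mathbf S}-\mathbf B\mathbf B^\top/m\|\le C/K$. □

## APPENDIX B: Proof for Theorem 3.1

Here $\epsilon\le1/n$, so we may assume $\epsilon\le1/100$. All constants in this appendix are absolute.

**Lemma B.1.** *Let $W:[1,3]\to[1/2,5]$ be convex with slopes in $[-3,-1/4]$. There is a signed measure $\sigma$ on $[0,23]$ with $\|\sigma\|\le8$ such that $\delta_0+\epsilon x\sigma$ is a probability measure for $x\in[1/2,2]$. Its expectile is $\theta\in[1,3]$ whenever $\theta=xW(\theta)$.*

*Proof.* Extend $W$ linearly on both sides, and put $S(t)=\{W(t)-\epsilon W(0)\}_+/(1-\epsilon)$. This function is convex and nonincreasing. It is affine on $[0,1]$, vanishes beyond 23, and satisfies $S(0)=W(0)$. So $S(t)=\int(y-t)_+\chi(dy)$ for a measure $\chi$ on $[1,23]$ of mass at most 4.

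Take $\sigma=\chi-\|\chi\|\delta_0$. For $\theta\in[1,3]$,

$$\mathsf E\,V(Y-\theta)=\epsilon\{\epsilon xS(0)-\theta\}+(1-\epsilon)\epsilon xS(\theta)=\epsilon\{xW(\theta)-\theta\}.\qquad\square$$

These laws satisfy (A3) for large $A$. Given functions $W_1,\dots,W_n$, let $P_x=\bigotimes_i(\delta_0+\epsilon x\sigma_i)$. This is a polynomial in $x$ whose $k$th coefficient has norm at most $(8/R)^k/k!$. If two priors $\pi_0,\pi_1$ on $[1/2,2]$ share their moments of order below $K$, then

$$\Big\|\int P_x\,d(\pi_0-\pi_1)\Big\|\le2\sum_{k\ge K}\frac{(16/R)^k}{k!}\le\Big(\frac C{RK}\Big)^K. \tag{B.1}$$

Take $K=\lceil C_1/\omega\rceil$ with $C_1$ large. Then $RK\ge C_1\sqrt{R\log m}$, so (B.1) is at most $1/(10m)$. Draw $x_j$ independently for each response. Every test between the two priors then errs with probability at least $0.45$ under one of them.

*Proof of (i).* Take $W_i(t)=\max(4-t,6-2t)$ for all $i$, and $x\in[1/2,3/2]$. All $n$ expectiles equal $\theta(x)$, where $\theta(x)=6x/(1+2x)$ for $x\le1$ and $\theta(x)=4x/(1+x)$ for $x\ge1$. So $\theta(x)^2$ is a nonzero multiple of $|x-1|$ plus a function with a Lipschitz derivative.

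Let $E_K(h)$ be the error of best uniform approximation of $h$ by polynomials of degree $K$. We use three classical facts (DeVore and Lorentz, 1993; Lepski et al., 1999):

- $E_K(|x-1|)\ge c/K$, by Bernstein's theorem.
- $E_K(h)\le C_h/K^2$ if $h'$ is Lipschitz, by Jackson's theorem.
- For continuous $h$, there are two probability measures with the same first $K$ moments whose integrals of $h$ differ by $2E_K(h)$.

They give priors under which the means of $\theta(x)^2$ differ by at least $c/K$.

Use these priors for $j>\lfloor m/2\rfloor$. Give the other responses, a fraction $q$ of the total, fixed laws on $\{0,4\}$ with expectiles $2+s_i$. Put $\varsigma=\|s\|/\sqrt n\in[1/2,1]$ and $v=m^{-1}\sum_{j>\lfloor m/2\rfloor}\theta(x_j)^2$. In the basis $\mathbf 1/\sqrt n$, $s/\|s\|$,

$$\mathbf M=\begin{pmatrix}v+4q&2q\varsigma\\2q\varsigma&q\varsigma^2\end{pmatrix}.$$

Its eigenvalues and their gap are at least $c$. The angle $\phi$ of its leading eigenvector satisfies $\cot2\phi=(v+4q-q\varsigma^2)/(4q\varsigma)$.

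The means of $v$ under the two priors differ by at least $c/K$, and its standard deviation is at most $C/\sqrt m$. An estimator of $\mathbf M$ or $\phi$ with error below a small multiple of $1/K$, with probability above $2/3$, would therefore contradict the testing bound.

*Proof of (ii).* For $l=0,\dots,K$, put $x_l=1+l/K$ and

$$\theta_{il}=2\sqrt{x_l}\,\big(1+\eta s_i\mathbf 1\{l\text{ odd}\}\big).$$

Let $W_i$ interpolate the points $(\theta_{il},\theta_{il}/x_l)$ linearly, and extend it linearly to $[1,3]$.

For $\eta=0$ these points lie on the graph of $4/t$, with spacing of order $1/K$. Consecutive slopes then lie in $[-1,-1/2]$ and increase by at least $c/K$. The perturbation changes each slope by at most $C\eta K$. So Lemma B.1 applies with $\eta=c/K^2$, and $P_{x_l}$ has expectiles $(\theta_{il})_{i\le n}$.

Let $\pi_0$ and $\pi_1$ put mass $2^{1-K}\binom Kl$ on $x_l$, for even and odd $l$ respectively. Their moments of order below $K$ agree. The factor is $\mathbf 1$ under $\pi_0$ and $\mathbf 1+\eta s$ under $\pi_1$. The angle between these vectors is at least $c\eta\ge c\omega^2$. □

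## APPENDIX C: Proof for Theorem 4.1

For $f\in[1,A]^n$, let $\mathcal N(f)$ be the set of product laws on $[0,A+1]^n$ with expectile vector $\psi f$, where $\psi\in[1/A,A]$ and $\max_i\psi f_i\le A+1/2$.

**Lemma C.1.** *Let $f,f'\in[1,A]^n$ satisfy $\sin\angle(f,f')\ge d$, where $d^5n\ge C$. There is a statistic $T$ with $|T|\le1$ such that $\mathsf E\,T\ge0$ on $\mathcal N(f)$ and $\mathsf E\,T\le-\mu$ on $\mathcal N(f')$, where*

$$\mu=\{cd/(R\vee1)\}^{C/d}.$$

*Proof. Blocks.* Put $a_i=\log(f_i/f_i')$, and let $a$ be a median of these numbers. They are bounded, and $\|f-e^af'\|\ge d\|f\|$. So $\sum_i(a_i-a)^2\ge cd^2n$, and at least $cd^2n$ indices have $|a_i-a|\ge c_1d$. At least half of these lie on one side of the median. This gives two index sets of size at least $cd^2n$ whose values $a_i$ are separated by $c_1d$.

Let $K=\lceil C_1/d\rceil$ with $C_1$ large. By the pigeonhole principle, these sets have subsets $I_-$ and $I_+$ of size at least $cd^4n$, on each of which $a_i$ varies by at most $c_1d/(16K)$. Hence, for some $D\ge c_1d$,

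$$|a_{i'}-a_i-D|\le D/(8K),\qquad i\in I_-,\ i'\in I_+. \tag{C.1}$$

Choose disjoint blocks $B_1,\dots,B_{2K}$ of size $n_0=\lfloor\min(cd^5n,1/\epsilon)\rfloor\ge1$. Take the odd blocks in $I_-$ and the even blocks in $I_+$.

*The statistic.* A path selects one index $i_l$ from each block $B_l$. Given a starting value $x_0$, put $x_k=x_{k-1}+a_{i_{2k}}-a_{i_{2k-1}}$. Define thresholds

$$u_i=e^{x_{k-1}}f_i'\quad(i\in B_{2k-1}),\qquad u_i=e^{x_{k-1}-a_{i_{2k-1}}}f_i\quad(i\in B_{2k}).$$

The thresholds in a block depend only on earlier selections. Put $v_i=V[Y_i-\{u_i\wedge(A+1)\}]/(A+1)\in[-\epsilon,1]$, and

$$T_{x_0}=\sum_{\rm paths}\ \prod_{l=1}^{2K}\Big\{v_{i_l}\prod_{i\in B_l,\ i<i_l}(1-v_i)\Big\}.$$

Within a block, $|v_i|\le v_i+2\epsilon$ and telescoping give

$$\sum_i|v_i|\prod_{i'<i}(1-v_{i'})\le1+2\epsilon n_0(1+\epsilon)^{n_0}\le7.$$

Summing over the blocks from last to first gives $|T_{x_0}|\le7^{2K}$. Let $T$ be $7^{-2K}$ times the average of $T_{x_0}$ over $x_0=-\log A-D$ and $x_0=-\log A-3D/2$.

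*Signs.* By independence, taking the expectation replaces each $v_i$ by its mean $\bar v_i$. We have $1-\bar v_i\ge0$, and $\bar v_i$ has the sign of $\theta_i-u_i$, where $\theta_i$ is the expectile of $Y_i$.

The selected indices $i_{2k-1}$ and $i_{2k}$ have the same ratio $u_i/f_i$. On $\mathcal N(f)$ their means therefore have the same sign, and every path contributes a nonnegative amount.

For these two indices, $u_i/f_i'$ equals $e^{x_{k-1}}$ and $e^{x_k}$ respectively. On $\mathcal N(f')$, with loading $\psi$, the product of the selected means therefore has the sign of

$$(\log\psi-x_0)(\log\psi-x_K)\prod_{0<k<K}(\log\psi-x_k)^2 .$$

For large $C_1$ we have $x_0<\log\psi<x_K$. So every path contributes a nonpositive amount.

*Size.* For one of the two starting values, $\log\psi$ is at distance at least $D/4$ from $x_0+D\mathbb Z$. By (C.1), $|x_k-\log\psi|\ge D/8$ for every $k$ on every path. Any index of a block can be selected after any history, so $|\bar v_i|\ge c\epsilon d$ throughout. Each block thus satisfies

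$$\sum_i|\bar v_i|\prod_{i'<i}(1-\bar v_{i'})\ge1-\prod_i(1-|\bar v_i|)\ge c\epsilon dn_0\ge\frac{cd^6}{R\vee1}.$$

Summing from the last block to the first gives $\mathsf E\,T\le-\mu$. □

*Proof of (i).* Put $d=C_2\omega$ with $C_2$ large. We may assume $d<1$, so $R\le m$. Scale the true factor to be the first column of $\mathbf\Theta$. Let $\mathcal G$ be a net of ${\rm col}(\mathbf X)\cap[1,A]^n$ with entrywise mesh $\zeta=\epsilon/(nm^2)$. It can be chosen with $\log|\mathcal G|\le Cp\log m$.

Replacing the true factor by its nearest net point $f^\circ$ moves each expectile by at most $A\zeta$. This shift is achieved by mixing the law of $Y_{ij}$ with mass at most $2A\zeta/\epsilon$ at $0$ or at $A+1$. At a cost of $C/m$ in probability, we may therefore assume that every column has a law in $\mathcal N(f^\circ)$.

Write $T_{f,f'}$ for the statistic in Lemma C.1. Let $\widehat f$ be any $f\in\mathcal G$ such that

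$$\frac1m\sum_jT_{f,f'}(Y_{\cdot j})>-\frac\mu2\quad\text{for all }f'\in\mathcal G\text{ with }\sin\angle(f,f')\ge d.$$

If there is none, choose $\widehat f$ arbitrarily. For large $C_2$ we have $\mu\ge m^{-1/(4A)}$. By Hoeffding's inequality, outside an event of probability $2|\mathcal G|e^{-m\mu^2/8}\le C/m$, the point $f^\circ$ qualifies and every $f$ with $\sin\angle(f,f^\circ)\ge d$ is ruled out by $f'=f^\circ$. □

*Proof of (ii).* Put $K=\lceil4\log m/\log R\rceil$, $f=\mathbf 1$ and $f'=\mathbf 1+s/(12K)$. Let $\psi_k=2+k/K$ and $z_k=\psi_k+1/(2K)$.

For $0\le k\le K$ and $y\in[0,z_{k-1}]^n$, let $S_k\delta_y$ be the product law on $\prod_i\{y_i,z_k\}$ with expectiles $\psi_kf$. Define $S_k'\delta_y$ in the same way with $f'$, and extend both maps linearly. Each expectile $\theta_i$ lies in $[y_i,z_k-1/(4K)]$. So the odds of $z_k$ are $\epsilon(\theta_i-y_i)/(z_k-\theta_i)\le16K\epsilon$, and both laws are within $32K/R$ of $\delta_y$.

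Start from $\mu_0=S_0\delta_0$ and $\mu_0'=S_0'\delta_0$. With $\nu_k=\mu_k-\mu_k'$, set

$$\mu_{k+1}=\mu_k+S_{k+1}\nu_k^-,\qquad\mu_{k+1}'=\mu_k'+S_{k+1}'\nu_k^+ .$$

Then $\nu_{k+1}=(S_{k+1}-I)\nu_k^--(S'_{k+1}-I)\nu_k^+$. Since $R\ge(\log m)^2$, we have $32K/R\le R^{-1/2}$. Therefore

$$\|\nu_K\|\le2(32K/R)^{K+1}\le2m^{-2}.$$

The measures $\mu_K$ and $\mu_K'$ have the same mass, which is at least 1. After normalization, they are mixtures of one-factor laws with factors $f$ and $f'$. Their $m$-fold products are within $2/m$ of each other, while $\sin\angle(f,f')\ge c/K\ge c\omega$. □

## APPENDIX D: Proof for Theorem 4.2

Write $\varrho=n\epsilon=1/R$. A signed measure has *cost* at most $\gamma$ if it equals $\sum_la_lP_l$ with flat laws $P_l$ and $\sum_l|a_l|\le\gamma$. Constants in this appendix are absolute, and $\varrho$ is small.

**Lemma D.1.** *Let $J\ge1$ be an integer, and let $2\le z_-<z=z_-+1/J\le4$. For $y\in[0,z_-]^n$, the measure $\delta_y$ is the sum of a measure of cost at most $\gamma_J$ and a finitely supported remainder on $[0,z]^n$ of norm at most $(C\sqrt\varrho)^J$. Here $\gamma_J\le(CJ^2)^J$ and $\gamma_1\le1+C\varrho$.*

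*Proof.* Cut the lower half of $[z_-,z]$ into $J$ intervals of length $1/(2J^2)$. Consider one of them, $[a,u]$, and a point $y\in[0,a]^n$. Put $x^*=(z-a)/(z-u)\ge1+1/(2J)$, and define

$$\alpha(x)=\epsilon(x-1),\qquad\beta_i(x)=\epsilon\Big\{\frac{z-y_i}{z-a}\,x-1-(x-1)\Big(1-\frac x{x^*}\Big)\Big\},$$

$$\Lambda(x)=\bigotimes_{i=1}^n\{\delta_{y_i}+\alpha(x)\delta_u+\beta_i(x)\delta_z\}.$$

For $x\in[1,x^*]$, we have $\alpha\ge0$ and $\beta_i\ge\epsilon(x-1)x/x^*\ge0$. The number $\theta=z-(z-a)/x$ lies in $[a,u]$. Substitution shows that

$$-\epsilon(\theta-y_i)+\alpha(x)(u-\theta)+\beta_i(x)(z-\theta)=0\quad\text{for every }i .$$

So $\Lambda(x)$ is a positive multiple of a flat law.

We extrapolate the polynomial $\Lambda$ to $x=0$, where $\Lambda(0)=\bigotimes_i(\delta_{y_i}-\epsilon\delta_u)$. The difference $\delta_y-\Lambda(0)$ is supported on $[0,u]^n$ and has norm at most $(1+\epsilon)^n-1\le2\varrho$.

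For complex $x$ with $|x|\le t$ and $t\ge1$,

$$\|\Lambda(x)\|\le\exp\{C\varrho(Jt+t^2)\}. \tag{D.1}$$

Take the nodes $x_q=1+q/(2J^2)$ for $q=0,\dots,J-1$. Let $\lambda_q$ be their Lagrange weights at 0, so that $|\lambda_q|\le(4J^2)^{J-1}$. By (D.1), $\sum_q\lambda_q\Lambda(x_q)$ has cost at most $J(4J^2)^{J-1}e^{C\varrho J}$. Hermite's remainder formula gives

$$\Lambda(0)-\sum_q\lambda_q\Lambda(x_q)=\frac1{2\pi\mathrm i}\oint_{|x|=\varrho^{-1/2}}\frac{\Lambda(x)}x\prod_q\frac{-x_q}{x-x_q}\,dx .$$

By (D.1), its norm is at most $(C\sqrt\varrho)^J$.

We have split $\delta_y$ into three terms: a combination of flat laws, a term on $[0,u]^n$ of norm at most $2\varrho$, and a term on $[0,z]^n$ of norm at most $(C\sqrt\varrho)^J$. Start with the lowest interval. Apply the split on the next interval to the second term, by linearity, and continue through all $J$ intervals.

The total cost is at most $J(4J^2)^{J-1}e^{C\varrho J}/(1-2\varrho)$. The total remainder has norm at most $(2\varrho)^J+2(C\sqrt\varrho)^J$. □

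*Proof of (i).* Put $z_0=2$ and $z_l=z_{l-1}+l^{-2}$, so that $z_l<4$. Apply Lemma D.1 to $P$ on $[z_0,z_1]$. Then apply it to each successive remainder on $[z_{l-1},z_l]$, with $J=l^2$. After $l$ stages, the remainder has norm at most $(C\sqrt\varrho)^{1+4+\dots+l^2}$, which tends to zero. So $P$ itself has cost at most

$$1+C\varrho+\sum_{l\ge2}(Cl^4)^{l^2}(C\sqrt\varrho)^{1+4+\dots+(l-1)^2}\le1+C'\sqrt\varrho .$$

The series converges because the second exponent is cubic in $l$. The coefficients in the representation of $P$ sum to 1. Separating them by sign gives $P=(1+a)N'-aN$ with $0\le a\le C'\sqrt\varrho$. This is (4.1) with $\eta=a/(1+a)$.

*Proof of (ii).* Let $P$ be the product law on $\{0,2\}^n$ with expectiles $(5+s_i)/4$. For large $R_0$ we have $\eta\le1/2$. Mixing both sides of (4.1) with a flat law gives

$$\tfrac12P+\tfrac12N_1=N_2$$

for mixtures $N_1,N_2$ of flat laws. Draw the law of each response independently from one side or the other. The data have the same distribution in both cases.

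The right side gives the single factor $\mathbf 1$. On the left, each of the two types makes up at least a third of the responses with probability at least $1-2e^{-cm}$. On that event, $\mathbf M$ has two eigenvalues of size at least $c$.

*Proof of (iii).* The same argument for $s'$ gives $\frac12P'+\frac12N_1'=N_2'$. Therefore

$$\tfrac14P+\tfrac14N_1+\tfrac12N_2'=\tfrac12N_2+\tfrac12N_2'=\tfrac14P'+\tfrac14N_1'+\tfrac12N_2 .$$

The two outer expressions give the required priors. □
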